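\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{opt}_{\mathrm{LP}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{A deterministic parallel algorithm for minimum weight set cover with small neighborhood property, with rounds linear in the layer depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimum weight set cover problem on set systems with the $\tau$-small neighborhood cover ($\tau$-SNC) property. For $n$ elements and layer depth $L$, Ran, Zhang and Zhang gave a randomized parallel algorithm with approximation ratio $\tau(1+3\varepsilon)$ in $O(L\log_{1+\varepsilon}\frac{n^3}{\varepsilon^2}+\tau^32^\tau L^2\log n)$ rounds. We give a deterministic algorithm with ratio $\tau+\varepsilon$ in $O(\tau L\log\frac n\varepsilon)$ rounds, and for $\tau\geq2$ we obtain ratio exactly $\tau$ in $O(\tau L\log n)$ rounds. The number of machines is polynomial if $\tau$ is fixed or the layer decomposition is given. This answers the last of three questions of Agarwal {\it et al.} A variant with ratio $(1+\varepsilon)\tau$ does not need the decomposition as input. For fixed $\varepsilon$ it takes polylogarithmically many additional rounds, and its number of machines is nearly linear for fixed $\tau$ and polynomial even for unbounded $\tau$.
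\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is the parallel approximation of {\em minimum weight set cover} (MinWSC) under the {\em small neighborhood cover} (SNC) property.

The two classical guarantees for MinWSC are the ratio $\ln\Delta+1$, where $\Delta$ is the largest size of a set \cite{Chvatal}, and the ratio $f$, where the {\em frequency} $f$ is the largest number of sets containing one element \cite{BYE}. Many structured instances have large $\Delta$ and $f$ and still admit a small ratio. Agarwal {\it et al.} \cite{Agarwal13,Agarwal18} explained this for interval cover, tree cover, bag interval cover and other problems by the $\tau$-SNC property. Informally, the elements can be peeled off in $L$ layers so that, when an element is peeled, any collection of sets containing it can be replaced by at most $\tau$ of its members without uncovering a remaining element. Every system of frequency $f$ has the $f$-SNC property with $L=1$, but $\tau$ may be constant while $f$ is unbounded.

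A sequential primal-dual algorithm achieves ratio $\tau$ on such systems \cite{Agarwal13}. The parallel algorithms of \cite{Agarwal13,Agarwal18,RZZ} have larger ratios, and their round bounds are quadratic in $L$. We match the sequential ratio for every $\tau\geq2$, deterministically, with a round bound linear in $L$.

\subsection{Related work}

Let $n$ be the number of elements, $m$ the number of sets, and $N$ the sum of the sizes of the sets. Parallel algorithms with logarithmic ratio for general MinWSC are given in \cite{BRS,RV,BPT}. Khuller, Vishkin and Young \cite{KVY} obtained ratio $f+\varepsilon$. Ben-Basat, Even, Kawarabayashi and Schwartzman \cite{BEKS} reduced the number of iterations. In particular, their distributed algorithm has ratio $f$ in $O(f\log N)$ rounds for polynomially bounded integer weights. These bounds grow with $f$, which the SNC property does not control.

For $\tau$-SNC systems, Agarwal {\it et al.} gave a parallel algorithm with ratio $1+8\tau^2$ \cite{Agarwal13}, later improved to $1+(2+\varepsilon)\tau^2$ \cite{Agarwal18}. They also gave a distributed $\tau$-approximation. It allows polynomial sequential computation at a node in each round, so it gives no bound on parallel time. Their parallel algorithm raises dual variables in a {\em forward phase} and discards sets in a {\em deletion phase}. They asked three questions about it, which we number as in \cite{RZZ}.

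$Q_{\rm I}$: Is there a forward phase that finds a $(1-\varepsilon)$-maximal dual solution in time independent of $f$?

$Q_{\rm II}$: Can deletion leave at most $\tau$ sets, rather than $\tau^2$, on each element with a positive dual variable?

$Q_{\rm III}$: Can deletion be done in $L$ iterations rather than $L^2$?

Ran, Zhang and Zhang \cite{RZZ} answered $Q_{\rm I}$ and $Q_{\rm II}$ and left $Q_{\rm III}$ open. With high probability, their algorithm has ratio $\tau(1+3\varepsilon)$ in
\begin{equation}\label{eq:old}
O\Big(L\log_{1+\varepsilon}\frac{n^3}{\varepsilon^2}+\tau^32^\tau L^2\log n\Big)
\end{equation}
rounds. Its two phases use $O(nm^\tau)$ machines, and it takes the layer decomposition from a procedure of \cite{Agarwal18}. This is the closest earlier work, and we know of no published improvement of it.

Vertex cover in $\tau$-uniform hypergraphs is a special case with $L=1$. Hence any constant ratio below $\tau$ is hard under the Unique Games Conjecture for $\tau\geq2$ \cite{KR}, and is NP-hard for $\tau\geq4$ by a recent result of Karthik and Minzer \cite{KM}.

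\subsection{Our Contributions}

We give deterministic parallel algorithms with the following guarantees for MinWSC with the $\tau$-SNC property and arbitrary nonnegative weights.

\begin{enumerate}
\item Ratio $\tau+\varepsilon$ in $O(\tau L\log\frac n\varepsilon)$ rounds, for every $0<\varepsilon<1$. Given the layer decomposition, $O(\tau^3N\log^3n)$ machines suffice (Theorem \ref{thm:main}(a)).
\item For $\tau\geq2$, ratio $\tau$ in $O(\tau L\log n)$ rounds, with $f$ times as many machines (Theorem \ref{thm:main}(b)).
\item Ratio $(1+\varepsilon)\tau$ in $O(\tau L\log\frac n\varepsilon)+\poly(\frac{\log N}{\varepsilon})$ rounds, for $0<\varepsilon\leq\frac12$. Including the computation of the layers, the number of machines is at most $N(\frac{\log N}{\varepsilon})^{O(\tau)}$, and at most $N^{O(\log(1/\varepsilon))}$ for every $\tau$ (Theorem \ref{thm:sparse}).
\end{enumerate}
In the first two results the decomposition can be computed within the same round bounds, using $O(nf^{\tau+1})$ further machines for fixed $\tau$. Compared with \eqref{eq:old}, the factors $L^2$, $\tau^32^\tau$ and $1/\varepsilon$ become $L$, $\tau$ and $\log(1/\varepsilon)$.

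We keep the two-phase framework of \cite{Agarwal18,RZZ} and replace both phases. In the forward phase, each dual variable grows at a rate that is repeatedly doubled or halved. Such rates are used in \cite{BEKS}, whose analysis charges the halvings of an element to its $f$ sets. In our rule, an element slows down only because of elements that are no faster than itself, in the spirit of max-min fair flow control \cite{BG}. The SNC property can then be applied below every rate threshold at once. This yields a potential that shrinks by the factor $2^{-1/(48\tau)}$ in every iteration, whatever the frequency.

Our deletion phase visits each layer once and spends $O(\tau\log n)$ rounds on it, which answers $Q_{\rm III}$. As in \cite{RZZ}, a set may be dropped when a retained subcollection covers its relevant elements. We show that the retained subcollection can be chosen by hashing, so that neither maximal independent sets nor base group sets have to be computed. The analysis needs only approximate pairwise independence. Following Luby \cite{Luby}, we remove the randomness by trying all seeds of a small sample space.

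Section \ref{sec2} contains definitions and basic facts. Section \ref{sec3} gives the algorithms and their analysis, and Section \ref{sec4} discusses what remains open.

\section{Preliminaries}\label{sec2}

\begin{definition}[MinWSC]
An instance is a triple $\mathcal G=(X,\mathcal S,w)$, where $\mathcal S$ is a collection of nonempty subsets of $X$ whose union is $X$, and $w$ assigns nonnegative weights to the sets. The task is to find a subcollection with union $X$ and least total weight. This weight is denoted by $\opt$.
\end{definition}

We assume $n\geq2$, and logarithms are to base 2. For $\mathcal S'\subseteq\mathcal S$, write $\mathcal U(\mathcal S')=\bigcup_{S\in\mathcal S'}S$ and $\mathcal N_{\mathcal S'}(e)=\{S\in\mathcal S'\colon e\in S\}$. For a vector $v$ indexed by elements, $v(Y)=\sum_{e\in Y}v(e)$, where undefined entries are zero. For a vector $x$ indexed by sets, $x(\mathcal S')=\sum_{S\in\mathcal S'}x(S)$. A {\em subsystem} $(X',\mathcal S')$ is obtained by keeping some of the elements and some of the sets. Different sets remain different members of the subsystem even if they agree on $X'$.

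The next two definitions are due to Agarwal {\it et al.} \cite{Agarwal13}.

\begin{definition}[$\tau$-SNC]
Let $\tau\geq1$ be an integer and $e\in Y\subseteq X$. The element $e$ is {\em $\tau$-SNC in $Y$} if every $\mathcal P\subseteq\mathcal N_{\mathcal S}(e)$ has a subcollection of at most $\tau$ sets that covers $\mathcal U(\mathcal P)\cap Y$. Such a subcollection is called a {\em base group set}. The system has the {\em $\tau$-SNC property} if every nonempty $Y\subseteq X$ contains an element that is $\tau$-SNC in $Y$.
\end{definition}

\begin{definition}[layer decomposition]
Let $Z_k$ consist of all elements that are $\tau$-SNC in $X\setminus(Z_1\cup\dots\cup Z_{k-1})$. The nonempty sets $Z_1,\dots,Z_L$ obtained in this way form the {\em layer decomposition}, and $L$ is the {\em layer depth}.
\end{definition}

Call a collection $\mathcal P$ {\em irredundant on $Y$} if each $S\in\mathcal P$ has a {\em private element} in $Y$, that is, an element of $S\cap Y$ lying in no other member of $\mathcal P$. Subcollections of an irredundant collection are irredundant. An inclusion-minimal cover of any subset of $Y$ is irredundant on $Y$.

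\begin{lemma}\label{lem:irr}
An element $e\in Y$ is $\tau$-SNC in $Y$ if and only if no $\tau+1$ sets containing $e$ are irredundant on $Y$. In that case $e$ lies in at most $\tau$ members of any collection that is irredundant on $Y$. Moreover, every subsystem of a $\tau$-SNC system of depth $L$ is a $\tau$-SNC system of depth at most $L$.
\end{lemma}

\begin{proof}
An irredundant collection of $\tau+1$ sets has no base group set. Conversely, given $\mathcal P\subseteq\mathcal N_{\mathcal S}(e)$, a minimal subcollection covering $\mathcal U(\mathcal P)\cap Y$ is irredundant on $Y$. If no $\tau+1$ sets containing $e$ are irredundant on $Y$, this subcollection has at most $\tau$ members. This proves the first two statements.

Deleting sets or other elements creates no new irredundant collection, so it keeps $e$ a $\tau$-SNC element. By induction on $k$, an element of a subsystem that lies in $Z_k$ therefore lies in one of the first $k$ layers of the subsystem.
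\end{proof}

In particular, we may take all sets of weight zero into the solution and delete them together with their elements. From now on all weights are positive.

A {\em round} is a parallel step consisting of arithmetic operations, or of taking minima or prefix sums of lists, or of sorting lists. It takes logarithmic time on a PRAM with one machine per list entry. As in \cite{RZZ}, arithmetic on weights has unit cost and $\tau$ is known to the algorithm.

A parallel procedure for the layer decomposition is given in \cite{Agarwal13}. We need a version whose cost is measured by the frequency.

\begin{lemma}\label{lem:layers}
The layer decomposition of a $\tau$-SNC system of frequency at most $f$ can be computed deterministically in $O(\tau L)$ rounds on $O(N)+2^{O(\tau)}n\binom{f+\tau+1}{\tau+1}$ machines.
\end{lemma}

\begin{proof}
We show how to find the next layer in $O(\tau)$ rounds when $Y$ is the set of remaining elements. Each $e\in Y$ lists the nonempty subcollections of $\mathcal N_{\mathcal S}(e)$ with at most $\tau+1$ members. There are at most $\binom{f+\tau+1}{\tau+1}$ of them. Sorting all these tuples lexicographically gives, for each listed $\mathcal T$, the number $c(\mathcal T)$ of elements of $Y$ that lie in every member of $\mathcal T$. By inclusion-exclusion, a member $S$ of a listed collection $\mathcal P$ has
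\[
\sum_{\mathcal T\colon S\in\mathcal T\subseteq\mathcal P}(-1)^{|\mathcal T|-1}c(\mathcal T)
\]
private elements in $Y$. Thus every $e\in Y$ can test the condition of Lemma \ref{lem:irr}.
\end{proof}

\section{Parallel algorithm for MinWSC with $\tau$-SNC}\label{sec3}

\subsection{Algorithm}

The linear relaxation of MinWSC and its dual are
\begin{align*}
\lp&=\min\{w\cdot x\colon x\geq0,\ x(\mathcal N_{\mathcal S}(e))\geq1\ \text{for all }e\in X\}\\
&=\max\{y(X)\colon y\geq0,\ y(S)\leq w(S)\ \text{for all }S\in\mathcal S\},
\end{align*}
and $\lp\leq\opt$. Algorithm \ref{alg:main} maintains a dual solution $y$ and the residual weights $r(S)=w(S)-y(S)$. We write
\[
\rho(e)=\min\{r(S)\colon e\in S\}.
\]

The forward phase has one {\em epoch} for each layer. Let $X_k$ be the set of elements not covered by the sets picked before epoch $k$. In that epoch only the elements of $F^k=X_k\cap Z_k$ raise their dual variables, and each $e\in F^k$ has a {\em rate} $z(e)>0$. We call $e$ {\em blocked} if some set $S$ containing $e$ satisfies
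\begin{equation}\label{eq:blocked}
z\big(\{e'\in S\cap F^k\colon z(e')\leq z(e)\}\big)>\frac{r(S)}6 .
\end{equation}
Blocked elements halve their rates, and the others double them. Sets are picked only at the end of the epoch.

\begin{algorithm}[H]
\caption{Cover$(\mathcal G,\{Z_k\}_{k=1}^L,\varepsilon)$}\label{alg:main}
\textbf{Input}: A $\tau$-SNC instance $\mathcal G$, its layers, and $0<\varepsilon<1$.

\textbf{Output}: A set cover $\mathcal A$.
\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil48\tau\log(4n^4/\varepsilon)\rceil$; $X_1\leftarrow X$; $y\leftarrow0$; $r\leftarrow w$
\FOR{$k=1$ to $L$}
\STATE $F^k\leftarrow X_k\cap Z_k$
\STATE $z(e)\leftarrow\rho(e)/n$ for $e\in F^k$, and $z(e)\leftarrow0$ for $e\notin F^k$
\FOR{$t=0$ to $T-1$}
\STATE $B\leftarrow$ the set of blocked elements of $F^k$
\STATE $y\leftarrow y+z/4$; $r(S)\leftarrow r(S)-z(S)/4$ for each $S\in\mathcal S$
\STATE $z(e)\leftarrow z(e)/2$ for $e\in B$; $z(e)\leftarrow2z(e)$ for $e\in F^k\setminus B$
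\ENDFOR
\STATE each $e\in F^k$ picks one set $S\ni e$ with $r(S)=\rho(e)$
\STATE $\mathcal C_k\leftarrow$ the collection of these sets; $X_{k+1}\leftarrow X_k\setminus\mathcal U(\mathcal C_k)$
\ENDFOR
\RETURN $\mathcal A\leftarrow$ Delete$(\{\mathcal C_k,X_k,F^k\}_{k=1}^L)$
\end{algorithmic}
\end{algorithm}

The sets $F^k$ are disjoint and $|\mathcal C_k|\leq|F^k|$, so at most $n$ sets are picked in total. For the deletion phase, let $d=\lceil\log n\rceil$ and give the picked sets distinct $d$-bit labels. Let $q$ be a prime with $4\tau d\leq q\leq8\tau d$. It exists by Bertrand's postulate and is found by parallel trial division. Let $P_S$ be the polynomial over $\mathbb F_q$ of degree less than $d$ whose coefficients are the bits of the label of $S$. A {\em seed} $\sigma=(a,b,c)\in\mathbb F_q^3$ {\em marks} $S$ if
\[
aP_S(c)+b\in\{0,1,\dots,d-1\}.
\]

Let $\mathcal B$ be a collection of picked sets, and let $\mathcal Q$ consist of its members not marked by $\sigma$. Define
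\begin{align*}
\mathrm{Thin}_k(\mathcal B,\sigma)&=\mathcal Q\cup\{S\in\mathcal B\colon S\cap X_k\not\subseteq\mathcal U(\mathcal Q)\},\\
\Gamma_k(\mathcal B)&=\sum_{e\in F^k}\max\{|\mathcal N_{\mathcal B}(e)|-\tau,\,0\}.
\end{align*}
Thus $\mathrm{Thin}_k$ removes a marked set when the unmarked sets cover its elements in $X_k$, and $\Gamma_k$ is the total excess coverage of $F^k$.

\begin{algorithm}[H]
\caption{Delete$(\{\mathcal C_k,X_k,F^k\}_{k=1}^L)$}\label{alg:delete}
\textbf{Input}: The collections and element sets computed by Algorithm \ref{alg:main}.

\textbf{Output}: A set cover with at most $\tau$ sets on each element of $\bigcup_kF^k$.
\begin{algorithmic}[1]
\STATE $\mathcal B\leftarrow\emptyset$
\FOR{$k=L$ down to $1$}
\STATE $\mathcal B\leftarrow\mathcal B\cup\mathcal C_k$
\WHILE{$\Gamma_k(\mathcal B)>0$}
\STATE compute $\mathrm{Thin}_k(\mathcal B,\sigma)$ for all $\sigma\in\mathbb F_q^3$ in parallel
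\STATE replace $\mathcal B$ by one of these collections with the smallest $\Gamma_k$
\ENDWHILE
\STATE $\mathcal B_k\leftarrow\mathcal B$
\ENDFOR
\RETURN $\mathcal B_1$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Since $\mathcal C_k$ covers $F^k$, induction gives $X_k\subseteq Z_k\cup\dots\cup Z_L$ and $X_{L+1}=\emptyset$. By Lemma \ref{lem:irr},
\begin{equation}\label{eq:snc}
\text{every element of $F^k$ is $\tau$-SNC in $X_k$.}
\end{equation}
Nothing else about the layers will be used. Hence the analysis holds for any partition $Z_1,\dots,Z_L$, possibly with empty parts, in which each element of $Z_k$ is $\tau$-SNC in $Z_k\cup\dots\cup Z_L$. It also holds when $n$ is only an upper bound on $|X|$.

We first show that the deletion phase ends quickly and keeps a cover.

\begin{lemma}\label{lem:delete}
For each $k$, the while loop of Algorithm \ref{alg:delete} ends after $O(\tau\log n)$ iterations, and $\mathcal B_k$ covers $X_k$. In particular, $\mathcal A=\mathcal B_1$ is a set cover.
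\end{lemma}

\begin{proof}
Choose a seed uniformly at random, and put $p=d/q$, so that $\frac1{8\tau}\leq p\leq\frac1{4\tau}$. For any fixed $a$ and $c$, a set is marked with probability $p$, because $b$ is uniform. For distinct sets $S$ and $S'$, the polynomial $P_S-P_{S'}$ is nonzero and has degree less than $d$. So $P_S(c)=P_{S'}(c)$ with probability at most $p$. For every other value of $c$, the pair $(aP_S(c)+b,\,aP_{S'}(c)+b)$ is uniform on $\mathbb F_q^2$. Therefore
\begin{equation}\label{eq:pair}
\Pr(\text{$S$ and $S'$ are both marked})\leq p\cdot p+p^2=2p^2.
\end{equation}

Consider one iteration and an element $e\in F^k$ with $|\mathcal N_{\mathcal B}(e)|>\tau$. By \eqref{eq:snc}, some $\mathcal B(e)\subseteq\mathcal N_{\mathcal B}(e)$ with at most $\tau$ members covers $\mathcal U(\mathcal N_{\mathcal B}(e))\cap X_k$. Enlarge it within $\mathcal N_{\mathcal B}(e)$ to have exactly $\tau$ members. A set $S\in\mathcal N_{\mathcal B}(e)\setminus\mathcal B(e)$ is removed whenever $S$ is marked and no member of $\mathcal B(e)$ is marked. By \eqref{eq:pair}, this has probability at least
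\[
p-2\tau p^2\geq\frac p2\geq\frac1{16\tau}.
\]
Before the iteration, $e$ contributes $|\mathcal N_{\mathcal B}(e)\setminus\mathcal B(e)|$ to $\Gamma_k$. Afterwards it contributes at most the number of surviving sets of $\mathcal N_{\mathcal B}(e)\setminus\mathcal B(e)$. An element that contributed zero still contributes zero. Hence
\[
\mathrm E\big[\Gamma_k(\mathrm{Thin}_k(\mathcal B,\sigma))\big]\leq\Big(1-\frac1{16\tau}\Big)\Gamma_k(\mathcal B),
\]
and the best seed does at least as well. The integer $\Gamma_k(\mathcal B)$ is initially at most $n^2$, so it is zero after at most $32\tau\ln n+1$ iterations.

For coverage, put $\mathcal B_{L+1}=\emptyset$ and use downward induction on $k$. If $\mathcal B_{k+1}$ covers $X_{k+1}$, then $\mathcal B_{k+1}\cup\mathcal C_k$ covers $X_k$. By its definition, $\mathrm{Thin}_k$ never uncovers an element of $X_k$.
\end{proof}

The next lemma gives the properties that determine the approximation ratio. Its third part is the main step of the paper.

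\begin{lemma}\label{lem:prop}
At the end of Algorithm \ref{alg:main}, the following hold.

$({\rm i})$ Every element $e$ with $y(e)>0$ lies in at most $\tau$ sets of $\mathcal A$.

$({\rm ii})$ The vector $y$ is dual feasible.

$({\rm iii})$ $r(\mathcal C_k)\leq\varepsilon\,y(F^k)$ for every $k$.
\end{lemma}

\begin{proof}[Proof of property $({\rm i})$]
If $y(e)>0$, then $e\in F^k$ for some $k$. Since $\Gamma_k(\mathcal B_k)=0$, at most $\tau$ sets of $\mathcal B_k$ contain $e$. We have $\mathcal A\subseteq\mathcal B_k\cup\mathcal C_1\cup\dots\cup\mathcal C_{k-1}$, and no set of $\mathcal C_1\cup\dots\cup\mathcal C_{k-1}$ contains $e$, because $e\in X_k$.
\end{proof}

For the other two properties, fix an epoch $k$ in which $F=F^k$ is nonempty. (If $F^k=\emptyset$, the epoch changes nothing and $\mathcal C_k=\emptyset$.) For $0\leq t\leq T$, let $z_t$, $r_t$ and $\rho_t$ be the values of $z$, $r$ and $\rho$ after $t$ iterations of the inner loop. Let $B_t$ be the set of elements blocked with respect to $z_t$ and $r_t$.

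\begin{proof}[Proof of property $({\rm ii})$]
Suppose that all residual weights are positive at the start of the epoch, as they are at the start of the algorithm. Then all rates on $F$ are positive. We prove by induction on $t$ that
\begin{equation}\label{eq:inv}
r_t(S)>0\quad\text{and}\quad z_t(S)\leq r_t(S)\qquad\text{for all }S\in\mathcal S.
\end{equation}
For $t=0$, this holds because $z_0(e)\leq r_0(S)/n$ for each $e\in S$.

Assume \eqref{eq:inv} for $t$. If $S\cap F$ has an unblocked element, choose one of largest rate. Inequality \eqref{eq:blocked} fails for this element, and its left side counts all unblocked elements of $S\cap F$. So in every case $z_t(S\setminus B_t)\leq r_t(S)/6$. It follows that
\[
z_{t+1}(S)=\tfrac12z_t(S)+\tfrac32z_t(S\setminus B_t)\leq\tfrac34r_t(S)\leq r_t(S)-\tfrac14z_t(S)=r_{t+1}(S).
\]
This proves \eqref{eq:inv} for $t+1$. Hence $w(S)-y(S)=r(S)>0$ throughout the algorithm.
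\end{proof}

\begin{proof}[Proof of property $({\rm iii})$]
Let $\alpha=1/(48\tau)$. We first bound the dual value that the blocked elements can still receive.

\vskip0.2cm
{\bf Claim 1.} If $v\geq0$ is a vector on $F$ with $v(S)\leq r_t(S)$ for all $S\in\mathcal S$, then
\[
\sum_{e\in B_t}v(e)z_t(e)^{-\alpha}\leq6\tau\sum_{e\in F}z_t(e)^{1-\alpha}.
\]

For $\lambda>0$, let $H_\lambda=\{e\in F\colon z_t(e)\leq\lambda\}$. By \eqref{eq:blocked}, each element of $B_t\cap H_\lambda$ lies in a set $S$ with $r_t(S)<6z_t(S\cap H_\lambda)$. From the sets satisfying this inequality, choose an inclusion-minimal cover $\mathcal M$ of $B_t\cap H_\lambda$. It is irredundant on $X_k$. By \eqref{eq:snc} and Lemma \ref{lem:irr}, every element of $F$, blocked or not, lies in at most $\tau$ members of $\mathcal M$. Therefore
\begin{equation}\label{eq:threshold}
v(B_t\cap H_\lambda)\leq\sum_{S\in\mathcal M}r_t(S)\leq6\sum_{S\in\mathcal M}z_t(S\cap H_\lambda)\leq6\tau\,z_t(H_\lambda).
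\end{equation}
Multiply the two ends of \eqref{eq:threshold} by $\alpha\lambda^{-\alpha-1}$ and integrate over $\lambda>0$. An element $e$ is counted exactly when $\lambda\geq z_t(e)$, and $\int_{z_t(e)}^\infty\alpha\lambda^{-\alpha-1}\,d\lambda=z_t(e)^{-\alpha}$. This gives Claim 1.

\vskip0.2cm
We apply Claim 1 to the dual increments that are still to come, together with a term measuring the final residual weights. For $e\in F$ and $0\leq t\leq T$, define
\[
v_t(e)=\frac{\rho_T(e)}n+\frac14\sum_{s=t}^{T-1}z_s(e),\qquad
\Psi_t=\sum_{e\in F}v_t(e)z_t(e)^{-\alpha}.
\]
These quantities are used only in the analysis. Since $\rho_T(e)\leq r_T(S)$ for $e\in S$,
\begin{equation}\label{eq:future}
v_t(S)\leq r_T(S)+\frac14\sum_{s=t}^{T-1}z_s(S)=r_t(S)\qquad\text{for all }S\in\mathcal S.
\end{equation}

{\bf Claim 2.} $\Psi_{t+1}\leq2^{-\alpha}\Psi_t$ for $0\leq t<T$.
\vskip0.2cm

The quantity $2^\alpha z_{t+1}(e)^{-\alpha}$ equals $z_t(e)^{-\alpha}$ for $e\notin B_t$, and equals $4^\alpha z_t(e)^{-\alpha}$ for $e\in B_t$. Also $v_{t+1}=v_t-z_t/4$. By \eqref{eq:future} we have $v_{t+1}(S)\leq r_{t+1}(S)\leq r_t(S)$, so Claim 1 applies to $v=v_{t+1}$. Hence
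\begin{align*}
2^\alpha\Psi_{t+1}&=\sum_{e\in F}v_{t+1}(e)z_t(e)^{-\alpha}+(4^\alpha-1)\sum_{e\in B_t}v_{t+1}(e)z_t(e)^{-\alpha}\\
&\leq\Psi_t-\Big(\frac14-6\tau(4^\alpha-1)\Big)\sum_{e\in F}z_t(e)^{1-\alpha}.
\end{align*}
As $2^s\leq1+s$ for $0\leq s\leq1$, we have $4^\alpha-1\leq2\alpha=1/(24\tau)$. So the factor in parentheses is nonnegative, which proves Claim 2.

\vskip0.2cm
Let $\beta=\max_{e\in F}\rho_0(e)$. By \eqref{eq:future}, $v_0(e)\leq\rho_0(e)$. Since $z_0(e)=\rho_0(e)/n$,
\[
\Psi_0\leq n^\alpha\sum_{e\in F}\rho_0(e)^{1-\alpha}\leq n^2\beta^{1-\alpha}.
\]
By \eqref{eq:inv}, $z_T(e)\leq\rho_T(e)\leq\beta$, and thus
\[
\Psi_T\geq\frac{\beta^{-\alpha}}n\sum_{e\in F}\rho_T(e).
\]
The first iteration alone gives $y(F)\geq z_0(F)/4\geq\beta/(4n)$. Combining these three bounds with Claim 2, the definition of $\mathcal C_k$ and the choice of $T$, we obtain
\[
r_T(\mathcal C_k)\leq\sum_{e\in F}\rho_T(e)\leq n^3\beta\,2^{-\alpha T}\leq4n^4\,2^{-\alpha T}y(F)\leq\varepsilon\,y(F).
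\]
Later epochs do not increase $r$ and do not change $y(F)$. Property (iii) follows.
\end{proof}

\begin{lemma}\label{lem:rounds}
Algorithm \ref{alg:main} runs in $O(\tau L\log\frac n\varepsilon)$ rounds on $O(\tau^3N\log^3n)$ machines.
\end{lemma}

\begin{proof}
To test \eqref{eq:blocked}, each set sorts its elements of $F^k$ by rate and takes prefix sums. So an iteration of the forward phase takes $O(1)$ rounds on $O(N)$ machines, and there are $LT$ iterations. For one seed, $\mathrm{Thin}_k$ and $\Gamma_k$ are evaluated in $O(1)$ rounds on $O(N)$ machines. The values $P_S(c)$ are computed once in advance, in $O(d)$ rounds by Horner's rule. There are $q^3=O(\tau^3\log^3n)$ seeds, and by Lemma \ref{lem:delete} the deletion phase has $O(\tau L\log n)$ iterations.
\end{proof}

The forward phase divides only by $n$ and by powers of 2. Its numbers therefore have $O(LT)$ more bits than the weights written over a common denominator.

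\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a MinWSC instance with the $\tau$-SNC property, given with its layer decomposition of depth $L$.

{\rm(a)} For every $0<\varepsilon<1$, a set cover of weight at most $(\tau+\varepsilon)\lp$ can be computed deterministically in $O(\tau L\log\frac n\varepsilon)$ rounds on $O(\tau^3N\log^3n)$ machines.

{\rm(b)} If $\tau\geq2$, a set cover of weight at most $\tau\cdot\opt$ can be computed deterministically in $O(\tau L\log n)$ rounds on $O(\tau^3fN\log^3n)$ machines.

If the decomposition is not given, the same round bounds hold with the additional machines of Lemma \ref{lem:layers}, whose number is $O(nf^{\tau+1})$ for fixed $\tau$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:delete}, $\mathcal A$ is a set cover. Since $\mathcal A\subseteq\bigcup_k\mathcal C_k$, Lemma \ref{lem:prop} and weak duality give
\[
w(\mathcal A)=\sum_{e\in X}y(e)\,|\mathcal N_{\mathcal A}(e)|+r(\mathcal A)
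\leq\tau\,y(X)+\sum_{k=1}^Lr(\mathcal C_k)\leq(\tau+\varepsilon)\,y(X)\leq(\tau+\varepsilon)\lp.
\]
The bounds on rounds and machines are those of Lemma \ref{lem:rounds}.

(b) We use the standard device of guessing one set of an optimal solution, as is done for partial cover in \cite{GKS}. Choose an element $e^*$ whose cheapest set is as expensive as possible, and let $\beta^*$ be the weight of that set. Taking a cheapest set for every element shows that $\opt\leq n\beta^*$.

For each of the at most $f$ sets $S\ni e^*$ in parallel, run Algorithm \ref{alg:main} on the elements $X\setminus S$, with the partition $Z_1\setminus S,\dots,Z_L\setminus S$ and $\varepsilon=1/n$. By Lemma \ref{lem:irr} and the remark after \eqref{eq:snc}, part (a) holds for this partition. Add $S$ to the output, and return the lightest of the resulting covers.

An optimal cover contains some $S^*\ni e^*$, and $w(S^*)\geq\beta^*\geq\opt/n$. Its other sets cover $X\setminus S^*$. So the cover found for $S^*$ has weight at most
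\[
w(S^*)+\Big(\tau+\frac1n\Big)\big(\opt-w(S^*)\big)\leq\tau\cdot\opt+\frac{\opt}n-(\tau-1)w(S^*)\leq\tau\cdot\opt.
\]

The last statement follows from Lemma \ref{lem:layers}.
\end{proof}

\begin{remark}
For $\tau=1$ and integer weights at most $W$, part (a) with $\varepsilon=1/(2nW)$ gives an optimal cover in $O(L\log(nW))$ rounds. Tree cover has the 2-SNC property with $L=O(\log n)$ \cite{Agarwal13}. So part (b) gives ratio 2 for it in $O(\log^2n)$ rounds, using the set system alone and not the tree. Here \eqref{eq:old} gives ratio $2(1+3\varepsilon)$ in $O(\log^3n)$ rounds for fixed $\varepsilon$.
\end{remark}

\subsection{Reducing the number of machines}

In Theorem \ref{thm:main}, only the layer decomposition needs a number of machines with $\tau$ in the exponent. We now modify the algorithm so that the decomposition is computed on a subsystem of small frequency. We use two published results.

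\begin{lemma}[Luby and Nisan \cite{LN}; see also \cite{AO}]\label{lem:lp}
For $0<\delta\leq1/10$, a feasible solution $x$ of the linear relaxation with $w\cdot x\leq(1+\delta)\lp$ can be computed deterministically in $\poly(\frac{\log N}\delta)$ depth and $N\,\poly(\frac{\log N}\delta)$ work.
\end{lemma}

\begin{lemma}[Ghaffari and Grunau {\cite[Theorem 1.3]{GG}}]\label{lem:gg}
Given $A\in[0,1]^{h\times\ell}$ with $h\geq2$ and $p\in[0,1]^\ell$, one can deterministically compute $u\in\{0,1\}^\ell$ such that every row $i$ satisfies
\[
|(Au)_i-(Ap)_i|=O\big(\sqrt{(Ap)_i\log h}+\log h\big).
\]
The depth is $\poly(\log(h\ell))$. Up to a polylogarithmic factor, the work is $h+\ell$ plus the number of nonzero entries of $A$.
\end{lemma}

Put $\Lambda=\log(2N)$ and $D(\delta)=\lceil c_0\Lambda/\delta^3\rceil$, where $c_0$ is a sufficiently large absolute constant. The next lemma is the usual randomized rounding for multicover, made deterministic by Lemma \ref{lem:gg}.

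\begin{lemma}\label{lem:round}
Let $0<\delta\leq1/2$ and $Y\subseteq X$, and let $x\geq0$ satisfy $x(\mathcal N_{\mathcal S}(e))\geq1$ for all $e\in Y$. In $\poly(\log N)$ rounds on $N\,\poly(\log N)$ machines, one can deterministically compute a nonnegative integer vector $a=\mathrm{Round}(x,Y,\delta)$ with
\[
a(\mathcal N_{\mathcal S}(e))\geq D(\delta)\quad\text{for all }e\in Y,\qquad w\cdot a\leq(1+\delta)D(\delta)\,w\cdot x.
\]
\end{lemma}

\begin{proof}
If $Y=\emptyset$, take $a=0$. Otherwise let $\eta=\delta/8$, $D=D(\delta)$ and $W=w\cdot x>0$. Discard the sets of weight greater than $W/\eta$. Their total $x$-value is at most $\eta$. On the remaining sets put $p=(1+4\eta)Dx$. Let $A$ have the incidence row of each $e\in Y$, and one cost row with entries $\eta w(S)/W\in[0,1]$. Round the fractional parts of $p$ by Lemma \ref{lem:gg} and add back the integer parts to obtain $a$.

Consider a row $i$ and a number $\mu\geq\max\{(Ap)_i,\eta D\}$. The error in row $i$ is $O(\sqrt{\mu\Lambda}+\Lambda)$. Since $\Lambda/\mu\leq512\eta^2/c_0$, this error is at most $\eta\mu$ when $c_0$ is large enough.

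For the row of $e\in Y$, take $\mu=(Ap)_i\geq(1+4\eta)(1-\eta)D\geq(1+2\eta)D$. This gives $a(\mathcal N_{\mathcal S}(e))\geq(1-\eta)(1+2\eta)D\geq D$. For the cost row, take $\mu=(1+4\eta)\eta D$. This gives $w\cdot a\leq(1+\eta)(1+4\eta)DW\leq(1+\delta)DW$.
\end{proof}

Algorithm \ref{alg:sparse} keeps only the sets in the support of a rounded LP solution. Elements that this solution covers many times can be covered separately at small cost. The other elements have small frequency. The threshold $g$ between the two cases is inversely proportional to $\tau$, which is what keeps the number of machines polynomial for all $\tau$.

\begin{algorithm}[H]
\caption{Modified-Cover$(\mathcal G,\varepsilon)$}\label{alg:sparse}
\textbf{Input}: A $\tau$-SNC instance $\mathcal G$ and $0<\varepsilon\leq1/2$.

\textbf{Output}: A set cover.
\begin{algorithmic}[1]
\STATE $\delta\leftarrow\varepsilon/8$; $D\leftarrow D(\delta)$; $D_0\leftarrow D(1/2)$; $g\leftarrow2DD_0/(\delta\tau)$
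\STATE compute $x$ by Lemma \ref{lem:lp}
\IF{$\tau\geq2D_0$}
\RETURN the support of $\mathrm{Round}(x,X,1/2)$
\ENDIF
\STATE $a\leftarrow\mathrm{Round}(x,X,\delta)$; $\mathcal S'\leftarrow$ the support of $a$
\STATE $X'\leftarrow\{e\in X\colon a(\mathcal N_{\mathcal S}(e))\leq g\}$
\STATE $\mathcal A_1\leftarrow$ the support of $\mathrm{Round}(a/g,X\setminus X',1/2)$
\STATE compute the layers $\{Z'_k\}$ of $\mathcal G'=(X',\mathcal S',w)$ by Lemma \ref{lem:layers}
\STATE $\mathcal A_2\leftarrow$ Cover$(\mathcal G',\{Z'_k\},\delta)$, or $\emptyset$ if $X'=\emptyset$
\RETURN $\mathcal A_1\cup\mathcal A_2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Let $0<\varepsilon\leq1/2$, and let $\mathcal G$ have the $\tau$-SNC property with layer depth $L$. Algorithm \ref{alg:sparse} deterministically computes a set cover of weight at most $(1+\varepsilon)\tau\cdot\lp$ in $O(\tau L\log\frac n\varepsilon)+\poly(\frac{\log N}\varepsilon)$ rounds on
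\[
\min\Big\{N\Big(\frac{\log N}\varepsilon\Big)^{O(\tau)},\ N^{O(\log(1/\varepsilon))}\Big\}
\]
machines. The hidden constants do not depend on $\tau$.
\end{theorem}

\begin{proof}
Note that $\delta\leq1/16$. If $\tau\geq2D_0$, Lemma \ref{lem:round} shows that the output is a cover of weight at most $\frac32D_0(1+\delta)\lp\leq\tau\cdot\lp$. In this case the resource bounds follow from Lemmas \ref{lem:lp} and \ref{lem:round}. So assume $\tau<2D_0=O(\Lambda)$.

We have $w\cdot a\leq(1+\delta)^2D\cdot\lp$. The vector $a/g$ fractionally covers $X\setminus X'$. Hence $\mathcal A_1$ covers $X\setminus X'$, and
\[
w(\mathcal A_1)\leq\frac{3D_0}{2g}(1+\delta)^2D\cdot\lp=\frac34(1+\delta)^2\delta\tau\cdot\lp\leq\delta\tau\cdot\lp.
\]
The vector $a/D$ is a fractional cover of $\mathcal G'$. By Lemma \ref{lem:irr}, $\mathcal G'$ has the $\tau$-SNC property with depth at most $L$. Theorem \ref{thm:main}(a) now gives $w(\mathcal A_2)\leq(\tau+\delta)(1+\delta)^2\lp$. Together,
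\[
w(\mathcal A_1\cup\mathcal A_2)\leq\big((1+\delta)^3+\delta\big)\tau\cdot\lp\leq(1+\varepsilon)\tau\cdot\lp.
\]

The round bound follows from Lemmas \ref{lem:layers}, \ref{lem:rounds}, \ref{lem:lp} and \ref{lem:round}. Since $\tau=O(\Lambda)$, all steps other than the decomposition use $N\,\poly(\frac{\log N}\varepsilon)$ machines.

The frequency of $\mathcal G'$ is at most $\lfloor g\rfloor$, because $a$ is integral. From $D\geq D_0>\tau/2$ we get $g/\tau\geq1$, and by definition $g/\tau=O(\Lambda^2/(\tau^2\varepsilon^4))$. The factor multiplying $n$ in Lemma \ref{lem:layers} is therefore
\[
2^{O(\tau)}\binom{\lfloor g\rfloor+\tau+1}{\tau+1}\leq2^{O(\tau)}\Big(\frac{6g}\tau\Big)^{2\tau}\leq\Big(\frac{c_1\Lambda}{\tau\varepsilon^2}\Big)^{4\tau}
\]
for an absolute constant $c_1$. This is at most $(\frac{\log N}\varepsilon)^{O(\tau)}$. It is also at most $N^{O(\log(1/\varepsilon))}$. Indeed, $(\Lambda/\tau)^\tau\leq\exp(\Lambda)=N^{O(1)}$, and $(c_1/\varepsilon^2)^{4\tau}=N^{O(\log(1/\varepsilon))}$ because $\tau=O(\log N)$.
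\end{proof}

\section{Conclusion and Discussion}\label{sec4}

We gave a deterministic parallel algorithm for MinWSC with the $\tau$-SNC property that has ratio $\tau+\varepsilon$ in $O(\tau L\log\frac n\varepsilon)$ rounds and, for $\tau\geq2$, ratio $\tau$ in $O(\tau L\log n)$ rounds. Together with \cite{RZZ}, this answers all three questions of \cite{Agarwal18}.

Two problems remain. First, our round bounds are polylogarithmic only when $L$ is, and we do not know whether ratio $(1+\varepsilon)\tau$ can be achieved in NC for arbitrary depth. Unless ${\rm P}={\rm NC}$, such an algorithm cannot compute the layer decomposition of its input when $\tau\geq2$. To see this, take the vertices of a graph as elements and its edges as sets. By Lemma \ref{lem:irr}, a vertex is $\tau$-SNC in $Y$ exactly when it has at most $\tau$ neighbors in $Y$. Computing and checking the layers thus decides whether the graph has a subgraph of minimum degree at least $\tau+1$, which is P-complete for $\tau\geq2$ \cite{AM}.

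Second, when $\tau$ is unbounded and the layers are not given, our polynomial bound on the number of machines needs a fixed $\varepsilon>0$. It would be interesting to reach ratio exactly $\tau$ in that setting as well.

\begin{thebibliography}{99}

\bibitem{Agarwal13} A. Agarwal, V.T. Chakaravarthy, A.R. Choudhury, S. Roy, Y. Sabharwal. Distributed and parallel algorithms for set cover problems with small neighborhood covers. FSTTCS 2013, LIPIcs 24, 249--261. arXiv:1312.7217.

\bibitem{Agarwal18} A. Agarwal, V.T. Chakaravarthy, A.R. Choudhury, S. Roy, Y. Sabharwal. Set cover problems with small neighborhood covers. Theory of Computing Systems 62 (2018).

\bibitem{AO} Z. Allen-Zhu, L. Orecchia. Using optimization to solve positive LPs faster in parallel. arXiv:1407.1925.

\bibitem{AM} R. Anderson, E.W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

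\bibitem{BYE} R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. Journal of Algorithms 2 (1981), 198--203.

\bibitem{BEKS} R. Ben-Basat, G. Even, K. Kawarabayashi, G. Schwartzman. Optimal distributed covering algorithms. DISC 2019. arXiv:1902.09377.

\bibitem{BRS} B. Berger, J. Rompel, P.W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. Journal of Computer and System Sciences 49 (1994), 454--477.

\bibitem{BG} D. Bertsekas, R. Gallager. Data Networks, second edition. Prentice Hall, 1992.

\bibitem{BPT} G.E. Blelloch, R. Peng, K. Tangwongsan. Linear-work greedy parallel approximate set cover and variants. SPAA 2011, 23--32.

\bibitem{Chvatal} V. Chv\'atal. A greedy heuristic for the set-covering problem. Mathematics of Operations Research 4 (1979), 233--235.

\bibitem{GKS} R. Gandhi, S. Khuller, A. Srinivasan. Approximation algorithms for partial covering problems. Journal of Algorithms 53 (2004), 55--84.

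\bibitem{GG} M. Ghaffari, C. Grunau. Work-efficient parallel derandomization II: optimal concentrations via bootstrapping. STOC 2024. arXiv:2311.13771.

\bibitem{KM} Karthik C.S., D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

\bibitem{KR} S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. Journal of Computer and System Sciences 74 (2008), 335--349.

\bibitem{KVY} S. Khuller, U. Vishkin, N. Young. A primal-dual parallel approximation technique applied to weighted set and vertex covers. Journal of Algorithms 17 (1994), 280--289.

\bibitem{Luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. SIAM Journal on Computing 15 (1986), 1036--1053.

\bibitem{LN} M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993, 448--457.

\bibitem{RV} S. Rajagopalan, V.V. Vazirani. Primal-dual RNC approximation algorithms for set cover and covering integer programs. SIAM Journal on Computing 28 (1998), 525--540.

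\bibitem{RZZ} Y. Ran, Y. Zhang, Z. Zhang. A parallel algorithm for minimum weight set cover with small neighborhood property. arXiv:2202.03872, 2022.

\end{thebibliography}

\end{document}
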